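# Fine-graining Eventually Creates No New Local Minima in Spatial Tensor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-resolution tensor learning fits a latent factor model on a coarse grid and then refines it. The loss is non-convex, so each refinement could create local minima that no coarser grid sees. We show that this happens only finitely often when the target is a finite-rank signal plus a Gaussian field with separable covariance. For the square loss, order three and every rank, almost surely: 1) the continuum problem has finitely many local minima, 2) every sufficiently fine grid has exactly the same number, and 3) for CP models, a fixed number of gradient steps per resolution carries the coarse local minima one-to-one onto the continuum ones. The first two statements also cover Tucker and border-rank models. Smoothness alone does not suffice: some analytic targets, and Baire-generic ones, have infinitely many local minima.

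## 1 Introduction

We ask how the local minima of a spatial tensor model depend on its grid. A typical model predicts whether a basketball player shoots from the player's identity, the ballhandler's position and the defenders' positions. Zheng, Yu and Yue [1] train such models with the algorithm MRTL. It factorizes a full-rank model on a coarse grid, and then alternates gradient descent with fine-graining of the factors.

Their method is motivated by the presence of many local optima. Their analysis, however, assumes that gradient descent is a contraction, and so has a single fixed point. This leaves a basic question: *does fine-graining keep creating new local minima?*

Known counts suggest that it does. For a white Gaussian symmetric tensor, the expected number of local optima at rank one is exponential in the dimension [3]. A spatially correlated field also has fresh randomness at every scale. Its fine scales have little energy, but a local minimum can be arbitrarily shallow.

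**Our Contributions.** We show that for separable Gaussian fields the number of local minima becomes constant at a finite resolution. The proof rests on three observations.

First, a small component of a local minimum must have factors along which the whole slice of the residual is equally small. Otherwise the component could rotate into a better direction.

Second, a separable field cannot meet this requirement at fine scales. A fine-scale vector interacts much more strongly with a coarse and a fine vector than with two fine vectors. We prove this uniformly over all vectors and all grids.

Third, once small components are excluded, the local minima of all resolutions accumulate only at points where a transversality argument isolates them.

Our results are the following.

- We prove that the number of local minima is almost surely finite in the continuum and equal to that number on all fine grids (Theorem 4.1). No signal strength is required, and all loss levels are counted.
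- We prove that, from a finite resolution on, MRTL follows every CP local minimum with a bounded number of steps per resolution. No contraction assumption is needed (Theorem 5.1).
- We show that finiteness fails for an analytic target and for a residual set of targets (Proposition 6.1).

## 2 Related Work

The guarantees for MRTL assume a contraction [1], or strong convexity or a contraction [2]. Multigrid methods for CP decomposition appear in [4]. Classical discretization theory shows that a given nonsingular solution persists on fine grids [5]. That statement is local, and does not exclude other solutions appearing on each new grid.

Random tensor landscapes have mainly been studied at rank one with isotropic noise. This includes average counts of critical points and local optima [3, 6], the spiked model [7], and recent non-asymptotic bounds [8]. Bounded counts are known for the deep minima of models with a strong spike [9]. In contrast, we count all local minima, at any rank, and the signal may be zero. We know of no earlier dimension-independent count in this setting.

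In finite dimension, Drusvyatskiy, Ioffe and Lewis [10] show that generic semialgebraic problems have finitely many critical points, each on an active manifold. Their bound depends on the problem, and hence here on the grid. Our local analysis adapts their idea, together with Smale's transversality method [11] and a Gaussian slicing argument as in [12]. Tucker formats with constrained cores in Hilbert space appear in [13], and the use of first-order conditions to transfer regularity to the factors appears in [14]. The new ingredients here are Lemmas 4.4 and 4.5, which prevent local minima from escaping to ever finer scales.

## 3 Spatial Tensor Models

**Resolutions.** Tensors lie in $H=H_1\otimes H_2\otimes H_3$, a product of real separable Hilbert spaces. A *spatial* mode is infinite-dimensional and has nested finite-dimensional subspaces $H_i^1\subset H_i^2\subset\cdots$ with dense union. The main example is $L^2$ of the court, with $H_i^m$ the functions constant on the cells of the $m$-th grid.

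Modes 2 and 3 are spatial. Mode 1 is either spatial or, as in [1], a *task* mode $H_1=H_1^m=\mathbb R^{n_a}$. In the latter case $n_a$ exceeds the model rank $K$.

Write $P_m$ for the projection onto $H_i^m$, and $\Pi_m$ for the projection onto $H^m=H_1^m\otimes H_2^m\otimes H_3^m$. The continuum is $m=\infty$. A sequence $m_n\to\infty$ may take the value $\infty$.

**Notation.** We write $|\cdot|$ for Hilbert norms, $\|\cdot\|$ for operator norms and $\rightharpoonup$ for weak convergence. Brackets denote contraction in the modes of the arguments. Thus $W[a]$ is a matrix, $W[a,b]$ a vector and $W[a,b,c]$ a number.

The unfolding $W_{(i)}$ maps a matrix $M$ on the other two modes to $W[M]\in H_i$. Its range is the *mode space*, and its *row space* is $\{W[a]:a\in H_i\}$.

**Latent Factor Models.** Fix a nonempty semialgebraic set $\mathcal Y\subset\mathbb R^{K\times K\times K}$ that is invariant under $GL_K^3$. Assume that the tensors whose three unfoldings have rank $K$ are dense in $\mathcal Y$. The model class is
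$$X=\{(A\otimes B\otimes C)z:\ z\in\mathcal Y,\ A,B,C\text{ injective linear maps into }H_1,H_2,H_3\}.$$
Cores of rank at most $K$ give the CP model of [1]. Their closure gives the border-rank model, which includes limits of diverging CP factorizations [15]. Unrestricted cores give the Tucker model.

For a target $T\in H$, the loss is $\mathcal L(W)=\frac12|T-W|^2$. Up to a constant, this is the population square loss for inputs with a product distribution. On $H^m$ it is also, up to a constant, the loss for factorizing the best full-rank model $\Pi_mT$.

Let $\mathcal M_m$ be the set of local minima of $\mathcal L$ on $X^m=X\cap H^m$. We count tensors, so rescaled or permuted factors are not counted twice.

**Targets.** We take
$$T=T_0+\Gamma .$$
Here $T_0$ is any fixed tensor of finite rank $K_0\ge0$. The field $\Gamma$ is centered Gaussian with covariance $\Sigma_1\otimes\Sigma_2\otimes\Sigma_3$, where each $\Sigma_i$ is injective and trace class. This is a Gaussian process with a product kernel.

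In each spatial mode, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of its covariance $\Sigma$. We assume that the grids are not refined extremely slowly:
$$\operatorname{tr}\big((I-P_m)\Sigma\big)\le\lambda_q\qquad\text{for all large }q\text{ and all }m\ge e^q.\tag{G}$$
For dyadic grids on a box and a Hölder kernel, the left side is $O(2^{-cm})$. Then (G) holds whenever $\lambda_q\ge\exp(-q^C)$ for large $q$. This covers Brownian, Matérn and squared-exponential kernels.

## 4 The Multi-resolution Landscape

Our main theorem describes all local minima at all fine resolutions.

**Theorem 4.1.** *Almost surely there are finite $N$, $m_0$ and $C$ with the following property. For every $m_0\le m\le\infty$, the set $\mathcal M_m$ has exactly $N$ elements. They can be labeled $W_1^m,\dots,W_N^m$ so that*
$$|W_j^m-W_j^\infty|\le C\,|T-\Pi_mT|.$$

Every sequence of grids has a subsequence satisfying (G). So even without (G), $\mathcal M_\infty$ is almost surely finite and $\Pr(\#\mathcal M_m=\#\mathcal M_\infty)\to1$.

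The theorem also passes to any law that is absolutely continuous with respect to that of $T$. An example is the posterior after finitely many noisy labels.

We establish five lemmas and then prove the theorem.

### 4.1 Optimality Conditions

**Lemma 4.2.** *Let $W\in\mathcal M_m$ and $R=\Pi_mT-W$. For vectors $a,b$ in different modes,*
$$R\big[W[a]\big]=0,\tag{1}$$
$$\big\|R\big[W[a,b]\big]\big\|\le2\,|W[a]|\,|W[b]|.\tag{2}$$
*The union of all $\mathcal M_m$ is relatively compact. If $W_n\in\mathcal M_{m_n}$, $m_n\to\infty$ and $W_n\to W_*$, then the range of $(W_*)_{(i)}$ lies in the range of $T_{(i)}$.*

*Proof.* Take $e,f$ at resolution $m$ in the modes of $a,b$. Apply $I+te\langle a,\cdot\rangle$ and $I+tf\langle b,\cdot\rangle$ in those modes. For small $t$ this gives a curve in $X^m$:
$$W+t\,(e\otimes W[a]+f\otimes W[b])+t^2\,e\otimes f\otimes W[a,b].$$
The first-order condition with $f=0$ is (1). The second-order condition gives
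$$R\big[e,f,W[a,b]\big]\le|e|^2|W[a]|^2+|f|^2|W[b]|^2 .$$
Replacing $(e,f)$ by $(\tau e,f/\tau)$ and optimizing over $\tau$ gives (2).

Let $Q$ project onto the row space of $W_{(i)}$. By (1), $W_{(i)}=P_mT_{(i)}Q$. Hence $|W|\le|T|$, and for every $l$,
$$|(I-P_l)W_{(i)}|\le|(I-P_l)T_{(i)}|\le|T-\Pi_lT|.\tag{3}$$
This proves relative compactness. Finally, $W_n[M]=P_{m_n}T[Q_nM]$ for every $M$. A weak limit point $M'$ of $Q_nM$ satisfies $W_*[M]=T[M']$. ∎

### 4.2 Gaussian Estimates

Let $\mathcal F_i$ be the mode spaces of $T_0$.

**Lemma 4.3.** *Almost surely:*

(a) *in each spatial mode $i$, $T_{(i)}M\in\mathcal F_i$ implies $M=0$;*

(b) *for every nonzero vector $y$ in any mode, $T[y]$ has rank greater than $K$.*

*Proof.* Choose $e_1,e_2,\ldots\in\mathcal F_i^\perp$ that are orthonormal for $\langle\Sigma_i\cdot,\cdot\rangle$. The matrices $T[e_k]=\Gamma[e_k]$ are i.i.d. with full support, so they are almost surely dense. If $T[M]\in\mathcal F_i$, then $M$ is orthogonal to all of them. This proves (a).

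For (b), one of the two remaining modes is spatial and the other has dimension greater than $K$. If $T[y]$ had rank at most $K$, some $v\ne0$ in the latter mode would satisfy $T[y\otimes v]=0$. This contradicts (a). ∎

The next lemma is where separability matters most. Put $r=K+K_0$. For a vector $u$ at resolution $m$, let $\nu_m(u)$ be the $(r+1)$-st singular value of the matrix $(\Pi_m\Gamma)[u]$.

**Lemma 4.4.** *Suppose all modes are spatial. Almost surely the following holds. If $m_n\to\infty$, and $u_n,v_n,w_n$ are unit vectors at resolution $m_n$ in modes $1,2,3$ with $v_n\rightharpoonup0$ and $w_n\rightharpoonup0$, then*
$$\Gamma[u_n,v_n,w_n]=o\big(\nu_{m_n}(u_n)+\nu_{m_n}(w_n)\big).$$

*Proof.* In a given mode, write $|x|_\Sigma^2=\langle\Sigma x,x\rangle$. The *width* of a bounded set $A$ is $\omega(A)=\mathbb E\sup_{x\in A}\langle\xi,x\rangle$, where $\xi\sim N(0,\Sigma)$. We use three standard facts [16, 17].

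- If $|x|_\Sigma\le1$ on each $A_i$, then $\mathbb E\sup_{A_1\times A_2\times A_3}\Gamma\le\sqrt3\sum_i\omega(A_i)$. This follows from the Sudakov–Fernique inequality, since increments of $\Gamma$ have variance at most $3\sum_i|x_i-x_i'|_\Sigma^2$.
- Suppose $|x|_\Sigma=1$ on $A$. Let $Z(x)$ be a centered vector-valued Gaussian process with covariance $\langle\Sigma x,x'\rangle\,\Xi$, where $\Xi\preceq I$. Gordon's inequality gives $\mathbb E\inf_A|Z(x)|\ge\mathbb E|g|-\omega(A)$ for $g\sim N(0,\Xi)$. Also $(\mathbb E|g|)^2\ge\operatorname{tr}\Xi-1$.
- This supremum and this infimum are 1-Lipschitz functions of standard Gaussians. Each deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/2}$.

*Step 1: a small family of ellipsoids.* In modes 1 and 3, let $\Sigma^m=P_m\Sigma P_m$ act on $H_i^m$, and set
$$B(m,\rho)=\{x\in H_i^m:|x|_\Sigma^2+\rho|x|^2\le1\},\qquad D(m,\rho)=\operatorname{tr}\,\Sigma^m(\Sigma^m+\rho)^{-1}.$$
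The quantity $D$ is the effective dimension used in ridge regression, and $\omega(B(m,\rho))\le\sqrt{D(m,\rho)}$. Both $B$ and $D$ increase with $m$ and decrease with $\rho$.

For a large integer $d$, put $q=2d+4$ and $\ell=\lceil e^q\rceil$. We define two families at level $d$.

- For each $m\in\{1,\dots,\ell,\infty\}$, the *outer ball* is $B(m,\rho)$ with the smallest $\rho\ge0$ such that $D(m,\rho)\le d+1$.
- The *inner balls* are the $B(m,\rho)$ with $m\le\ell$, $\rho>0$ and $D(m,\rho)=d-2$.

Each family has at most $\ell+1$ members. We claim that for all $m$ and all $\rho>0$:

(i) if $D(m,\rho)\le d$, then $B(m,\rho)$ lies in an outer ball;

(ii) if also $D(m,\rho)\ge d-1$, there is an inner ball $B(m',\rho')$ with $m'\le m$ and $\rho'\ge\rho$.

For $m\le\ell$ both are immediate. Let $m>\ell$. The eigenvalues of $\Sigma^\ell$ are at most those of $\Sigma$, and $x\mapsto x/(x+t)$ is $1/t$-Lipschitz on $[0,\infty)$. So (G) gives
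$$D(\infty,t)-D(\ell,t)\le1\qquad\text{for }t\ge\lambda_q.$$
Since $D(\infty,\lambda_q)\ge q/2$, we get $D(m,\lambda_q)\ge d+1$, and hence $\rho>\lambda_q$. Therefore $D(\infty,\rho)\le d+1$ and $D(\ell,\rho)\ge D(m,\rho)-1$. These give (i) and (ii).

The series $\sum_d(\ell+1)^2e^{-8d}$ converges. By Borel–Cantelli, we may use deviations $t=4\sqrt d$ for all pairs of balls at all large levels.

*Step 2: upper bound.* Fix a bounded symmetric set $A\subset H_2$ on which $|y|_\Sigma\le1$. Almost surely, for all large $d$ and all outer balls $B_1,B_3$,
$$\sup_{B_1\times A\times B_3}|\Gamma|\le\sqrt3\big(2\sqrt{d+1}+\omega(A)\big)+4\sqrt d\le8\sqrt d.\tag{4}$$
We apply this to the sets $\{y:P_ly=0,\ |y|\le1/\tau_l\}$ for $l\ge0$, where $P_0=0$ and $\tau_l^2=\operatorname{tr}((I-P_l)\Sigma_2)$. We also apply it to one more set in Step 3.

*Step 3: lower bound.* Fix an integer $p>36$ with $(\sqrt p-6)^2\ge144r+p/4$. Fix a linear map $J:\mathbb R^p\to H_2$, with range at some finite resolution, such that $|J\theta|_\Sigma=|\theta|$.

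Take an outer ball $B_1$ in mode 1 and an inner ball $B(m',\rho')$ in mode 3. For $x\in\sqrt2B_1$ with $|x|_\Sigma=1$, define the matrix
$$Z(x):\ \theta\mapsto(\Sigma_3^{m'}+\rho')^{-1/2}P_{m'}\Gamma[x,J\theta].$$
Inner balls lie in outer balls. So (4), with $A$ the image of the unit ball under $J$, gives $\|Z(x)\|\le12\sqrt d$.

The process $Z$ has covariance $\langle\Sigma_1x,x'\rangle\Xi$, with $\Xi\preceq I$ and $\operatorname{tr}\Xi=p(d-2)$. Hence, almost surely for all large $d$, all such balls and all such $x$,
$$|Z(x)|\ge\sqrt{p(d-2)-1}-\sqrt{2d+2}-4\sqrt d\ge(\sqrt p-6)\sqrt d.$$
The $r$ largest singular values contribute at most $144rd$ to $|Z(x)|^2$. The others, at most $p$ in number, contribute at least $pd/4$. So the $(r+1)$-st singular value satisfies
$$s_{r+1}(Z(x))\ge\tfrac12\sqrt d.\tag{5}$$
The same holds with modes 1 and 3 exchanged.

*Step 4: comparison.* Take sequences as in the statement and drop the index $n$. Put $\sigma_u=|u|_\Sigma$, $\sigma_w=|w|_\Sigma$, and
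$$d=\big\lceil\max\{D_1(m,\sigma_u^2),\,D_3(m,\sigma_w^2)\}\big\rceil,$$
where subscripts indicate the mode. Since $w\rightharpoonup0$, we have $\sigma_w\to0$. Thus $\liminf d\ge\dim H_3^l$ for every $l$, so $d\to\infty$.

We have $u/\sigma_u\in\sqrt2B(m,\sigma_u^2)$, and likewise for $w$. Split $v=P_lv+(I-P_l)v$. By (i) and (4), for each fixed $l$ and large $n$,
$$|\Gamma[u,v,w]|\le16\,\sigma_u\sigma_w\sqrt d\,\big(\tau_0|P_lv|+\tau_l\big).$$
Here $P_lv\to0$ as $n\to\infty$, and $\tau_l\to0$ as $l\to\infty$. So $\Gamma[u,v,w]=o(\sigma_u\sigma_w\sqrt d)$.

Suppose mode 3 attains the maximum defining $d$. By (ii), there is an inner ball with $m'\le m$ and $\rho'\ge\sigma_w^2$. Then $Z(u/\sigma_u)$ is the matrix $(\Pi_m\Gamma)[u]/\sigma_u$, composed on one side with $J$ and on the other with an operator of norm at most $1/\sigma_w$. By (5),
$$\nu_m(u)\ge\frac{\sigma_u\sigma_w\sqrt d}{2\|J\|}.$$
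If mode 1 attains the maximum, the same bound holds for $\nu_m(w)$. ∎

### 4.3 Components Cannot Fade

We now work on the events of Lemmas 4.3 and 4.4. The next argument is deterministic. It uses unfoldings rather than CP components, since the latter may diverge.

**Lemma 4.5.** *Let $W_n\in\mathcal M_{m_n}$, $m_n\to\infty$ and $W_n\to W_*$. Then every spatial unfolding of $W_*$ has rank $K$.*

*Proof.* In a spatial mode $i$, let $U_i^*$ be the mode space of $W_*$ and $r_i$ its dimension. The span $U_i^n$ of the leading $r_i$ left singular vectors of $(W_n)_{(i)}$ converges to $U_i^*$.

Let $s=s_n$ be the largest remaining singular value over all spatial modes. Then $s\to0$. Dropping the index $n$ from $W$, $R$ and $m$, we have
$$|W[b]|\le s|b|\qquad\text{for }b\perp U_i^n\text{ in a spatial mode }i.\tag{6}$$

Steps 1–3 show that $s=0$ for large $n$. Suppose not. Pass to a subsequence on which $s>0$ is attained in a fixed mode, with unit left singular vector $a$. The matrix $M=W[a]/s$ has norm one and rank at most $K$.

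*Step 1: $M\rightharpoonup0$.* By (1), $P_mT[M]=W[M]=sa\to0$. So every weak limit point $M_*$ satisfies $T[M_*]=0$, and it vanishes by Lemma 4.3(a).

*Step 2: $|M[b]|\to0$ for every fixed $b$ in either mode of $M$.* Put $x=M[b]$ and $y=M[x]=W[a,x]/s$. By Step 1, $x\rightharpoonup0$. Since $W\to W_*$ and unfoldings are compact, $|W[x]|\to0$. By (2),
$$\|R[y]\|\le2|W[x]|\to0.$$
Every weak limit point $y_*$ therefore satisfies $T[y_*]=W_*[y_*]$. The right side has rank at most $K$, so $y_*=0$ by Lemma 4.3(b). Hence $|x|^2=\langle y,b\rangle\to0$.

If there is a task mode, apply this to a basis of that mode. We get $|M|\to0$, a contradiction. So assume that all modes are spatial. Lemma 4.4 then holds for every ordering of the modes, and we may assume $a\in H_1$.

*Step 3: a triple violating Lemma 4.4.* By Lemmas 4.2 and 4.3(a), $U_2^*\cap\mathcal F_2=\{0\}$. Hence the spaces $U_2^n+P_m\mathcal F_2$ converge to $U_2^*+\mathcal F_2$.

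Project $M$ onto $(U_2^n+P_m\mathcal F_2)^\perp\otimes(U_3^n)^\perp$. By Step 2, this changes $M$ by $o(1)$. Take a singular value decomposition, pass to a subsequence, and discard the singular values that tend to zero. We obtain
$$M'=\sum_k\mu_k\,b_k\otimes c_k,\qquad|M-M'|\to0.$$
There are at most $K$ terms, and the $\mu_k\le1$ are bounded away from zero. The orthonormal families $(b_k)$ and $(c_k)$ lie at resolution $m$ and satisfy (6). Also $b_k\perp\mathcal F_2$.

By Step 2, $b_k=M'[c_k]/\mu_k\rightharpoonup0$, and likewise $c_k\rightharpoonup0$. Define
$$u=\frac1s\sum_k\mu_kW[b_k,c_k],\qquad w_k=\frac1sW[a,b_k]=M[b_k]=\mu_kc_k+o(1).$$
By (6), $|u|\le K$. Moreover $\langle u,a\rangle=\langle M,M'\rangle\to1$. By (2) and (6),
$$\|R[u]\|\le2Ks,\qquad\|R[w_k]\|\le2s.\tag{7}$$

We evaluate $\sum_kT[u,b_k,w_k]$ in two ways. First use $\Pi_mT=R+W$. By (1), $\langle R[u],M\rangle=0$. The matrix $M-\sum_kb_k\otimes w_k$ tends to zero and has rank at most $2K$. So (7) gives $\sum_kR[u,b_k,w_k]=o(s)$. By (6),
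$$\sum_kW[u,b_k,w_k]=\sum_k\mu_kW[u,b_k,c_k]+o(s)=s|u|^2+o(s).$$
Thus $\sum_kT[u,b_k,w_k]\ge s-o(s)$.

Now use $T=T_0+\Gamma$. The signal contributes nothing, since $b_k\perp\mathcal F_2$. A slice of $\Pi_m\Gamma$ differs from the same slice of $R$ by a matrix of rank at most $r$. So (7) gives $\nu_m(u)+\nu_m(w_k)=O(s)$.

The norms of $u$ and $w_k$ are bounded above and below, and $b_k,w_k\rightharpoonup0$. Lemma 4.4 gives $\sum_kT[u,b_k,w_k]=o(s)$, a contradiction.

*Step 4: the rank is $K$.* We now know that, for large $n$, the spatial mode spaces of $W_n$ are the convergent spaces $U_j^n$. Enlarge all three mode spaces to $K$-dimensional spaces $\hat U_j^n\subset H_j^{m}$ that converge along a subsequence. In a spatial mode, add a fixed finite-resolution space that meets $U_j^*$ trivially. In a task mode, use compactness.

Suppose $r_i<K$ in a spatial mode $i$. By the assumption on $\mathcal Y$, $W_n$ is a limit of tensors in $X\cap(\hat U_1^n\otimes\hat U_2^n\otimes\hat U_3^n)$ whose unfoldings have rank $K$. Their mode-$i$ row spaces have a $K$-dimensional limit point $L$, which contains the row space of $(W_n)_{(i)}$. Applying injective maps in mode $i$ to these tensors shows that $H_i^m\otimes L$ lies in the closure of $X^m$.

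By continuity, $W_n$ is a local minimum on that closure, and hence on the linear space $H_i^m\otimes L$. Choose a unit $M_n\in L$ orthogonal to the row space of $(W_n)_{(i)}$. Stationarity gives $P_mT[M_n]=W_n[M_n]=0$.

The spaces $\hat U_j^n$ converge, so $M_n$ has a limit point $M_*$ of norm one. Then $T[M_*]=0$, contradicting Lemma 4.3(a). ∎

### 4.4 Isolating the Limit Points

**Charts.** In each spatial mode choose a $K$-dimensional space $V_i$ at some finite resolution. In a task mode put $V_1=H_1$. Let $E=V_1\otimes V_2\otimes V_3$. Let $E^\circ\subset E$ be the open set where the spatial unfoldings have rank $K$. The set $Y=X\cap E^\circ$ is semialgebraic.

Let $\mathcal G$ be the Hilbert space of triples $h$ of linear maps $h_i:V_i\to V_i^\perp$. On $\mathcal G\times E^\circ$ define
$$\Phi(h,z)=\big((I+h_1)\otimes(I+h_2)\otimes(I+h_3)\big)z,\qquad f=\mathcal L\circ\Phi .$$
On the open set $\{W:P_EW\in E^\circ\}$, the map $\Phi$ has the smooth left inverse
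$$z=P_EW,\qquad h_i=(I-P_{V_i})\,W_{(i)}\,z_{(i)}^+,\tag{8}$$
where $^+$ is the pseudoinverse and $h_1=0$ in a task mode.

If $W\in X$ lies in this open set, each of its spatial mode spaces is a graph over $V_i$. So $\Phi$ identifies $\mathcal G\times Y$ with an open subset of $X$. For large $m$, resolution $m$ corresponds to the subspace $\mathcal G^m$ where each $h_i$ has range in $H_i^m$. Countably many of these open sets cover all tensors whose spatial unfoldings have rank $K$. We fix such a family of charts.

We use three facts about semialgebraic sets [18]. Such a set is a finite disjoint union of smooth semialgebraic manifolds. The pieces can be chosen so that a given semialgebraic function is continuous on each. Finally, $\dim(\overline A\setminus A)<\dim A$ for nonempty $A$.

For $\mathcal N\subset E^\circ\times E$, call $(h,z)$ *$\mathcal N$-critical* if $\nabla_hf=0$ and $(z,\nabla_zf)\in\mathcal N$.

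**Lemma 4.6.** *Fix a chart and a semialgebraic set $\mathcal N$. Almost surely:*

(a) *if $\dim\mathcal N<\dim E$, there is no $\mathcal N$-critical point;*

(b) *if $\mathcal N$ is the normal bundle of a smooth manifold $S\subset E^\circ$, then $f$ restricted to $\mathcal G\times S$ has an invertible Hessian at every $\mathcal N$-critical point.*

*Proof.* We may assume $\mathcal N$ is a smooth manifold. Regard $T$ as a variable, and define
$$\Psi(h,z,\eta;T)=\nabla f(h,z)-(0,\eta)\in\mathcal G\times E,\qquad(z,\eta)\in\mathcal N .$$
Its derivative in $T$ is $-D\Phi^*$, which is onto by (8). So the zero set $\mathcal Z$ is a smooth separable Hilbert manifold.

The operator $\nabla^2_{hh}f$ is the sum of $D_h\Phi^*D_h\Phi$ and the form $\langle\Phi-T,D_{hh}^2\Phi\rangle$. The first is coercive by (8). The second is compact, being a finite sum of forms given by Hilbert–Schmidt slices of $\Phi-T$. Hence the derivative $\partial\Psi$ in $(h,z,\eta)$ is Fredholm of index $\dim\mathcal N-\dim E$. It follows that the projection $\pi:\mathcal Z\to H$ onto $T$ is Fredholm, and that $D\pi$ is onto exactly when $\partial\Psi$ is.

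We claim that $T$ is almost surely a regular value of $\pi$. The Cameron–Martin space of $\Gamma$ is dense. So each point of $\mathcal Z$ has a neighborhood on which $\operatorname{range}D\pi+V=H$, for some finite-dimensional subspace $V$ of that space.

In this neighborhood, the preimage of each coset of $V$ is a finite-dimensional manifold. Critical points of $\pi$ on it are critical for the restricted map to the coset. By Sard's theorem, the critical values meet each coset in a Lebesgue null set. They form an analytic, hence measurable, set, and the conditional laws of $T$ on the cosets have densities. A countable cover of $\mathcal Z$ proves the claim.

Thus $\partial\Psi$ is almost surely onto at every zero. In case (a) its index is negative, so there are no zeros. In case (b), composing $\partial\Psi$ with the projection onto the tangent space of $\mathcal G\times S$ gives the Hessian. The Hessian is therefore onto, and being self-adjoint it is invertible. ∎

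**Proof of Theorem 4.1.** In each chart, partition $Y$ into finitely many smooth semialgebraic manifolds $S$. The normal bundle $\Lambda_S$ has dimension $\dim E$. On it define the semialgebraic function
$$\kappa(z,\eta)=\max\{t\in[0,1]:\ t\langle\eta,z-y\rangle\le|y-z|^2\text{ for all }y\in Y\}.$$
If $z\in S$ is a local minimum on $Y$ of a smooth function with gradient $\eta$, then $\kappa(z,\eta)>0$. This follows from Taylor's theorem for $y$ near $z$, and from Cauchy–Schwarz for all other $y$.

Let $\Lambda_S^+$ consist of the points near which $\kappa$ is bounded below on $\Lambda_S$ by a positive constant. Partition $\{\kappa>0\}$ into manifolds on which $\kappa$ is continuous. Those of full dimension are open in $\Lambda_S$, so they lie in $\Lambda_S^+$. Therefore
$$\dim\big(\overline{\{\kappa>0\}}\setminus\Lambda_S^+\big)<\dim E,$$
with the closure taken in $E^\circ\times E$. Apply Lemma 4.6(a) to this set and Lemma 4.6(b) to $\Lambda_S$, for all charts and all $S$.

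*Limit points.* Let $W_n\in\mathcal M_{m_n}$, $m_n\to\infty$ and $W_n\to W_*$. By Lemma 4.5, in some chart $W_n=\Phi(h_n,z_n)$ for large $n$, with $(h_n,z_n)\to(h_*,z_*)\in\mathcal G\times E^\circ$. Since $\nabla_hf(h_n,z_n)\perp\mathcal G^{m_n}$, we have $\nabla_hf(h_*,z_*)=0$. Put $\eta_*=\nabla_zf(h_*,z_*)$.

Suppose $S$ contains infinitely many $z_n$. Then $(z_*,\eta_*)$ lies in the closure of $\{\kappa>0\}\subset\Lambda_S$, and hence in $\Lambda_S^+$. In particular $z_*\in S$. So $S$ is unique, and it contains all but finitely many $z_n$.

Take smooth local coordinates on $S$, and write $f$ on $\mathcal G\times S$ as $g(\theta)$. Resolution $m$ corresponds to a linear subspace $\Theta^m$. The Hessian of $g$ at $\theta_n$ is positive semidefinite on $\Theta^{m_n}$, so the Hessian at $\theta_*$ is positive semidefinite. It is also invertible. Hence $g$ is strongly convex, with bounded Hessian, on a closed ball $O$ around $\theta_*$.

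Let $\theta^m$ minimize $g$ on $O\cap\Theta^m$. Compare it with the projection of $\theta_*$ onto $\Theta^m$, and use (8) and (3). For large $m$,
$$|\theta^m-\theta_*|\le C|(I-P_m)h_*|\le C'|T-\Pi_mT|.\tag{9}$$
So $\theta^m$ is the only critical point of $g|_{\Theta^m}$ in the interior of $O$. Let $W^m$ be the corresponding tensor. We have shown that
$$W_n=W^{m_n}\quad\text{for all large }n.\tag{10}$$

*Each $W^m$ is a local minimum on all of $X^m$.* Let $y\in Y\setminus S$ be near $z_*$, and let $z$ be its nearest point on $S$. Let $\eta_z$ be the projection of $\eta_*$ onto the normal space at $z$. Since $(z_*,\eta_*)\in\Lambda_S^+$, there are constants $\varepsilon,t>0$, independent of $y$, with
$$\kappa\Big(z,\ \eta_z-\varepsilon\frac{y-z}{|y-z|}\Big)\ge t.$$
Testing the definition of $\kappa$ at $y$ gives
$$\langle\eta_*,y-z\rangle\ge\varepsilon|y-z|-|y-z|^2/t.$$
As $\nabla_zf$ is continuous, $f(h,y)\ge f(h,z)$ for all $(h,y)$ near $(h_*,z_*)$. Hence $W^m\in\mathcal M_m$ for all large $m$, including $W^\infty=W_*$.

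*Counting.* Taking $m_n=\infty$ shows that $\mathcal M_\infty$ is closed and, by (10), discrete. It is relatively compact by Lemma 4.2, so it is finite. Its $N$ points give $N$ branches $W_j^m\in\mathcal M_m$. They are distinct for large $m$, and (9) gives the stated bound.

Suppose infinitely many $\mathcal M_m$ contained a further point. By Lemma 4.2, a subsequence of these points would converge. The limit lies in $\mathcal M_\infty$, and (10) places the points on its branch. This is a contradiction. ∎

## 5 Multi-resolution Learning

We now specialize to the CP model $W(F)=\sum_{k=1}^Ka_k\otimes b_k\otimes c_k$, where $F$ collects the factors. At resolution $m$ we run gradient descent on $F$, with step size $\gamma$ and the inner products of the $H_i^m$.

Factors are *balanced* if $|a_k|=|b_k|=|c_k|$ for each $k$. Fine-graining is the inclusion $H_i^m\subset H_i^{m+1}$, followed by a rescaling that balances the factors.

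**Theorem 5.1.** *Almost surely, for every sufficiently small $\gamma>0$, there are $\alpha<1$, $\delta>0$ and finite $C,m_1,t_0$ such that the following hold for all $m\ge m_1$ and $j\le N$.*

(a) *Gradient descent at resolution $m$, started from balanced factors with $|W^{(0)}-W_j^m|\le\delta$, satisfies*
$$|W^{(t)}-W_j^m|\le C\alpha^t\,|W^{(0)}-W_j^m|.$$

(b) *MRTL started at $W_j^m$, with $t_0$ steps at each later resolution, converges to $W_j^\infty$.*

*Proof.* Let $Y^\circ\subset Y$ be the set of cores whose three factor matrices have rank $K$. It is open in $Y$. It is also a semialgebraic orbit of $\prod_iGL(V_i)$, and hence a smooth manifold. We take it as one of the pieces $S$ above.

We first show that the cores of all points of $\mathcal M_\infty$ lie in $Y^\circ$. If all modes are spatial, then $Y=Y^\circ$. With a task mode, let $z=\sum_ka_k\otimes b_k\otimes c_k\in Y\setminus Y^\circ$. Then $(b_k)$ and $(c_k)$ are bases, and every $a_k$ is nonzero.

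Let $\mathcal T(z)$ be the span of the ranges of $DW(F)$, over all factorizations $F$ of $z$ within $E$. It contains $H_1\otimes b_k\otimes c_k$, and $\operatorname{span}(a_k,a_l)\otimes b_k\otimes c_l$ for $k\ne l$. If $a_k$ and $a_l$ are parallel, rescale them to be equal. The identity
$$b_k\otimes c_k+b_l\otimes c_l=b_k\otimes(c_k+c_l)+(b_l-b_k)\otimes c_l$$
then shows that $\mathcal T(z)$ contains $H_1\otimes b_k\otimes c_l$. In all cases,
$$\dim\mathcal T(z)\ge Kn_a+2K(K-1).$$
The set $Y\setminus Y^\circ$ has smaller dimension than this, since it is parametrized by unit vectors $b_k,c_k$ and a rank-deficient matrix $(a_k)$. So the pairs $(z,\eta)$ with $z\in Y\setminus Y^\circ$ and $\eta\perp\mathcal T(z)$ form a semialgebraic set of dimension less than $\dim E$. At a local minimum, $\nabla_zf\perp\mathcal T(z)$. Lemma 4.6(a) therefore excludes such cores.

(a) Fix $j$, and use the coordinates $\theta\in O$ from the proof of Theorem 4.1, with $O$ small. A smooth local choice of factors on the orbit $Y^\circ$ gives smooth factors $F(\theta)$. They lie at resolution $m$ when $\theta\in\Theta^m$. A CP decomposition whose factor matrices have full column rank is unique up to permutation and scaling [19]. So every factorization of the same tensor is $\Delta F(\theta)$, where $\Delta$ permutes and rescales columns.

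Consider the factors whose tensor has coordinates in $O$ and whose column norms lie in a fixed compact subinterval of $(0,\infty)$. On this region $\Delta$ is bounded. Let $e=\mathcal L(W)-\mathcal L(W_j^m)$, and let $\nabla^m$ denote gradients at resolution $m$. The chain rule, applied to $\theta\mapsto\Delta F(\theta)$ and to (8), together with strong convexity gives
$$|\nabla^m_F\mathcal L|^2\asymp|\nabla^mg|^2\asymp e\asymp|W-W_j^m|^2 .$$
The constants do not depend on $m$.

The Hessian of $\mathcal L(W(F))$ is bounded on bounded sets. So for small $\gamma$, each step in the region multiplies $e$ by at most $1-c\gamma$, and has length $O(\gamma\sqrt e)$. The total path length is therefore $O(\delta)$. Take the interval of norms large and $\delta$ small. Balanced starting factors are then a fixed distance from the complement of the region, so the iterates stay inside it. This proves (a).

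(b) Choose $t_0$ with $\zeta=C\alpha^{t_0}\le\frac12$. Enlarge $m_1$ so that $|W_j^{m+1}-W_j^m|\le\delta/2$ for $m\ge m_1$. Let $\epsilon_m$ be the distance to $W_j^m$ at the end of stage $m$. By induction, $\epsilon_m\le\delta/2$ and
$$\epsilon_{m+1}\le\zeta\big(\epsilon_m+|W_j^{m+1}-W_j^m|\big).\tag{11}$$
The increments tend to zero by Theorem 4.1, so $\epsilon_m\to0$. ∎

**Computational Cost.** Suppose $|T-\Pi_mT|=O(2^{-\beta m})$, and choose $t_0$ so that $\zeta\le2^{-\beta-1}$. By (11) and Theorem 4.1, the output of stage $m$ is within $O(2^{-\beta m})$ of $W_j^\infty$. If the cost of a step grows geometrically with $m$, all refinement stages together cost a bounded number of steps on the finest grid. This is the bound behind the logarithmic speed-up in [1], now obtained for the non-convex model.

## 6 Targets with Infinitely Many Local Minima

One might expect Theorem 4.1 to follow from smoothness and general position alone. The next result shows that neither an analytic target nor a topologically generic one is enough. It uses the familiar local optima of orthogonally decomposable tensors [20].

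**Proposition 6.1.** *Consider the CP model with three spatial modes and any $K\ge1$. For a residual set of targets $T\in H$, the set $\mathcal M_\infty$ is infinite and $\#\mathcal M_m\to\infty$. In $L^2([0,1]^3)$, the same holds for the analytic target*
$$T(x,y,z)=\sum_{k\ge1}2^{-k}\cos(\pi kx)\cos(\pi ky)\cos(\pi kz).$$

*Proof.* Call a critical point *strong* if, in some chart, its Hessian on $\mathcal G\times Y^\circ$ is coercive. By local strong convexity, such a point is a local minimum, persists under small changes of $T$, and is a limit of points of $\mathcal M_m$. It therefore suffices to find infinitely many strong critical points.

Let $W$ be a sum of $K$ nonzero rank-one terms with orthogonal factors in each mode. Suppose $T-W$ vanishes when contracted with any one of the $3K$ factors. Every term in the first or second derivative of $W(F)$ retains an unperturbed factor, so it is orthogonal to $T-W$. Thus $W$ is critical, and its Hessian in the chart is the restriction of $D\Phi^*D\Phi$. So $W$ is strong.

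This applies to any $K$ terms of the analytic target. It also applies to any $K$ of the added terms in
$$\Pi_lT+\varepsilon\sum_{k\le n}a_k\otimes b_k\otimes c_k,$$
where the added factors are orthonormal and orthogonal to resolution $l$. Hence the targets with at least $\binom nK$ strong critical points form a dense open set. Intersect these sets over $n$. ∎

The law of $T_0+\Gamma$ has full support. So in this setting the number $N$ in Theorem 4.1 exceeds every fixed bound with positive probability, and it cannot be replaced by a deterministic bound.

## 7 Discussion

For separable Gaussian targets, a finite grid already contains the whole list of local minima, and refinement only moves them. In this sense MRTL loses no solution by factorizing at a sufficiently fine but fixed resolution.

We give no explicit bound on $N$ or $m_0$, and estimating their tails from the kernel remains open. We also do not claim $N\ge1$ for CP models with $K\ge2$, where best approximations can fail to exist [15]. When $\mathcal Y$ is closed, $N\ge1$ always holds. Our analysis concerns the population square loss at order three. The logistic loss used in [1], higher orders, and non-separable kernels would need new arguments.
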